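# PATH-NORM BOUNDS FOR UNNORMALIZED TRANSFORMERS MUST GROW SUPEREXPONENTIALLY WITH DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinatewise comparison systems bound the Rademacher complexity of a network through entrywise constraints on its weights. For Transformers of depth $L$ the resulting bound grows like $e^{\Theta(L^2)}$, although the outputs grow only exponentially. We show that this growth is necessary. We study single-head ReLU Transformers without normalization, with bounded inputs and fixed path norms per block, in the worst case over samples and entrywise constraints. First, let $\rho$ be the factor by which a block can enlarge its input. For fixed sequence length $n\ge4$ and unrestricted width, the complexity on $m$ samples is $\rho^{L^2+O(L)}/\sqrt m$ until it reaches the order of the output range. Second, in continuous depth the growth is doubly exponential, already for four tokens of width six and weights that are Lipschitz in time. Finally, for weights that are piecewise continuous in time, we find the exact exponential rate in the query–key norm $\kappa$ as $\kappa\to\infty$. It is given by a new comparison system and is approached at widths and sequence lengths independent of $\kappa$.

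## 1 INTRODUCTION

Norm-based generalization bounds aim to explain learning in models with more parameters than data. Their weak point is depth. If every layer of a feed-forward network has a fixed norm larger than one, the standard bounds grow exponentially with depth, as do the outputs.

Anonymous (2027) recently extended path-norm analysis to Neural ODEs and Transformers. That paper constrains each weight separately and propagates the absolute Rademacher complexity of each coordinate through a deterministic comparison system. Its attention step multiplies the complexity by the sizes of the keys and the values. Both can grow exponentially along the residual stream, so the final bound grows like $e^{\Theta(L^2)}$. Since the derivation applies several lossy inequalities at every layer, one might expect a better argument to restore exponential growth.

We prove that no argument can. In our constructions, some tokens attend to themselves and grow at the largest possible rate. Other tokens stay balanced between them and carry a weak signal, which each layer amplifies more than the previous one did. Our contributions are the following.

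- **Optimal depth dependence.** At fixed sequence length $n\ge 4$, the worst-case value of the Transformer bound of Anonymous (2027) can be improved by at most a factor $e^{O(L)}$ (Theorem 1). The lower bound is a shattering result, so it also constrains every learning algorithm.
- **Doubly exponential growth in continuous depth.** A Transformer ODE of width six shatters $\exp(e^{\Omega(T)})$ inputs by time $T$, with margin a constant fraction of its output range (Theorem 2).
- **A sharp comparison system.** In continuous depth, constants lost in a contraction inequality reappear in the exponent. By tracking the spread of the tokens as well as their size, we obtain the optimal exponent for large query–key norm and large fixed width and length (Theorem 3).

## 2 RELATED WORK

**Upper bounds for Transformers**

| Source | Model | Coefficient of $1/\sqrt m$ | Type |
|---|---|---|---|
| Anonymous (2027), Theorem 8 | depth $L$ | $(Cn^2)^L\rho^{L^2}$ | upper |
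| Theorem 1 | depth $L$, fixed $n\ge4$ | $\rho^{L^2+O(L)}$ | upper and lower |
| Theorem 2 | large time $T$, fixed $n\ge4$ | $\exp(\Theta(e^{2\alpha T}))$ | upper and lower |
| Theorem 3 | fixed $T$, $\kappa\to\infty$ | $e^{\kappa\Lambda}$, up to width and logarithms | optimal $\Lambda$ |

Table 1: Bounds for unnormalized Transformers, in the notation of Sections 3–5.

Edelman et al. (2022) and Trauger & Tewari (2024) project tokens onto the unit ball after each layer and obtain bounds exponential in depth. Li et al. (2026) and Sakai & Imaizumi (2026) give further upper bounds under spectral constraints. For feed-forward networks, the bounds of Golowich et al. (2018) are at most exponential in depth when the layer norms are fixed.

**Lower bounds**

Bartlett et al. (2017) and Golowich et al. (2018) show that a product of layer norms is necessary for feed-forward networks. Yang et al. (2026) nearly determine the VC dimension of hard-attention Transformers in terms of depth, parameter count and sequence length, with unrestricted weights. We know of no earlier complexity lower bound that is superexponential in depth under fixed layer norms.

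**Sensitivity and dynamics of attention**

Kim et al. (2021) observed that attention is very sensitive at a zero query placed among widely spread keys. Castin et al. (2024) sharpened the one-layer Lipschitz estimates. This observation is the amplifier in Theorems 1 and 2, and our task is to sustain it across all layers with bounded weights. Attention ODEs were studied by Sander et al. (2022) and Geshkovski et al. (2023). The latter analyze the long-time behavior of the scalar attention dynamics behind Lemma 4. Marion (2023) and Anonymous (2027, Theorem 6) bound the complexity of Neural ODEs whose vector fields are globally Lipschitz in the state, which excludes attention.

## 3 PATH NORMS AND RADEMACHER COMPLEXITY

### 3.1 PRELIMINARIES

For a sample $X_1,\dots,X_m$ and independent uniform signs $\varepsilon_i$, let
$$Rad^{abs}(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(X_i)\Big|.$$
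We say that $\mathcal F$ *shatters the sample with margin $\gamma$* if there is $\gamma'\ge\gamma$ such that every $\varepsilon\in\{\pm1\}^m$ has an $f\in\mathcal F$ with $f(X_i)=\gamma'\varepsilon_i$ for all $i$.

For a class on a finite set $\Omega$ we also use
$$G(\mathcal F)=\sup_\pi\ \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{x\in\Omega}g_x\sqrt{\pi(x)}\,f(x)\Big|.$$
Here $\pi$ ranges over probability vectors and the $g_x$ are independent standard Gaussians. Jensen's inequality gives $Rad^{abs}\le 2G/\sqrt m$ on any $m$ points of $\Omega$.

### 3.2 PATH NORM OF A BLOCK

An input is a matrix $X\in[-1,1]^{n\times d}$ whose rows $x_1,\dots,x_n$ are the tokens. Define
$$\mathrm{Att}(X)_j=\frac{\sum_k e^{x_j^TMx_k}\,Vx_k}{\sum_k e^{x_j^TMx_k}},\qquad \mathrm{MLP}(X)_j=W_2\,\mathrm{relu}(W_1x_j+b_1)+b_2,$$
with at most $d$ hidden units. We call $d$ the width.

An *envelope* is a collection of nonnegative arrays $\bar M,\bar V,\bar W_1,\bar b_1,\bar W_2,\bar b_2$. It admits all weights whose absolute values it dominates entrywise. It has *budget* $(\kappa,\nu,\mu)$ if
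$$\mathbf 1^T\bar M\mathbf 1\le\kappa,\qquad \bar V\mathbf 1\le\nu\mathbf 1,\qquad \bar W_2(\bar W_1\mathbf 1+\bar b_1)+\bar b_2\le\mu\mathbf 1 .$$
These are the path norms of the scores, the values and the MLP.

Anonymous (2027) constrains the factors of $M=W_QW_K^T/\sqrt{d_k}$ and $V=(W_VW_O)^T$. Such constraints induce an envelope. Conversely, our networks take that form with $W_K=W_O=I$.

Every network outputs $w^Tx_1$ at its final state, for a fixed $w$ with $\|w\|_1\le1$.

### 3.3 LEMMAS

The first lemma is the standard consequence of shattering. The next two let a small path norm store $m$ arbitrary signs at a small amplitude. Lemma 3 is a discrete form of the Fourier argument of Barron (1993).

**Lemma 1.** *If $\mathcal F$ shatters $m$ points with margin $\gamma$, then $Rad^{abs}(\mathcal F)\ge\gamma$ on them. Moreover, every learner given at most $m/2$ noiseless examples, drawn uniformly from these points, has expected absolute error at least $\gamma/2$ for some target in $\mathcal F$.*

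**Lemma 2.** *There are $N=O(m^2)$ and $\xi_1,\dots,\xi_m\in\{\pm1\}^N$ with the following property. For every $\varepsilon\in\{\pm1\}^m$, some $w\in[-1/N,1/N]^N$ satisfies $\langle w,\xi_i\rangle=\varepsilon_i/\sqrt{3m}$ for all $i$.*

**Lemma 3.** *Let $m=N^D$. Every function $\varepsilon:\{0,\frac1N,\dots,\frac{N-1}N\}^D\to\{\pm1\}$ is a finite sum*
$$\varepsilon(\xi)=\sum_jc_j\,\mathrm{relu}\langle w_j,(\xi,1)\rangle,$$
*where $|w_j|\le(\frac1D,\dots,\frac1D,1)$ entrywise and $\sum_j|c_j|\le50D^2m^{1/2+2/D}$.*

Call $n\ge4$ scalars $y_1,\dots,y_n$ a *balanced configuration* $(u,A)$ if $y_1=u$ and $y_2=-u$, where $|u|\le A$, and the others consist of $\lfloor n/2\rfloor-1$ copies of each of $A$ and $-A$, with one $0$ when $n$ is odd. Put
$$\psi(q)=\frac{\sum_ky_ke^{qy_k}}{\sum_ke^{qy_k}}.$$

**Lemma 4.** *For a balanced configuration, $\psi$ is odd and nondecreasing, and does not depend on the sign of $u$. For $q>0$,*
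$$\psi(q)\ge\tfrac15A\min\{1,qA\},\qquad 0\le A-\psi(q)\le 2/q .$$

Given a family of networks and a sample, each hidden coordinate defines a class of functions of the pair (sample index, token index). The next lemma is a Gaussian version of the decomposition of Anonymous (2027). As in Foster & Rakhlin (2019), using a worst-case complexity makes $n$ scores cost only $\sqrt n$.

**Lemma 5.** *Suppose that every coordinate class entering a layer is bounded by $r$ and has $G\le z$, where $z\ge1$. Under an envelope of budget $(\kappa,\nu,\mu)$, every coordinate of $\mathrm{Att}$ has $G\le16\sqrt n\,\nu(1+\kappa r^2)z$, and every coordinate of $\mathrm{MLP}$ has $G\le2\mu z$.*

## 4 ANALYSIS ON TRANSFORMERS

A block applies $X\mapsto X+\mathrm{Att}(X)$ and then $X\mapsto X+\mathrm{MLP}(X)$. After $l$ blocks all entries are bounded by $\rho^l$, where
$$\rho=(1+\nu)(1+\mu).$$
A class of depth $L$ is specified by one envelope per block. Let $R_L(m,n)$ be the supremum of $Rad^{abs}$ over all widths, readouts, envelopes of budget $(\kappa,\nu,\mu)$, and samples of $m$ inputs with $n$ tokens.

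**Theorem 1.** *Fix $\kappa,\nu>0$ and $\mu\ge0$. There are $c,C>0$, depending only on the budget, such that for all $L,m\ge1$ and $n\ge4$,*
$$\min\Big\{c\rho^L,\ \frac{c^L\rho^{L^2}}{\sqrt m}\Big\}\ \le\ R_L(m,n)\ \le\ \min\Big\{\rho^L,\ \frac{(C\sqrt n)^L\rho^{L^2}}{\sqrt m}\Big\}.$$
*Moreover, a class of width $O(m^2)$ shatters $m$ inputs with margin equal to the left side, using networks that differ only in the matrix $M$ of the first block.*

The first block stores the labels at amplitude about $m^{-1/2}$. Block $l$ then multiplies this amplitude by about $\rho^{2l}$, with one factor $\rho^l$ from the keys and one from the values. By Lemma 1, reaching a small constant error relative to the output range can require $\rho^{2L^2-O(L)}$ examples. When all three path norms equal one, this is $16^{L^2-O(L)}$.

**Remark 1.** Table 1 evaluates Theorem 8 of Anonymous (2027) with activation bounds $Q',K',V'$ that are the same for all tokens. We prove our upper bound separately because Theorems 7 and 8 there, as printed, fail when these bounds depend on the token.

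To see this, take one block and two tokens. The first has query $\pm\kappa/\sqrt{3m}$, supplied by Lemma 2, key $1$ and value $0$. The second has query and key $0$ and value $1$. In the notation of that paper, the only term involving $Q$ or $K$ is $(ZQK'^T+Q'(ZK)^T)V'$. It vanishes, because the left factor is supported on entry $(1,1)$ and the first row of $V'$ is zero. The stated bound is therefore $O(m^{-1/2})$ uniformly in $\kappa$. Yet the first token outputs $1/(1+e^{\pm\kappa/\sqrt{3m}})$, which approaches every pattern in $\{0,1\}^m$ as $\kappa\to\infty$.

## 5 ANALYSIS ON TRANSFORMER ODES

The continuous-depth model is
$$\dot X=\mathrm{Att}_t(X)+\mathrm{MLP}_t(X),\qquad 0\le t\le T.$$
Weights and envelopes are piecewise continuous in $t$, and the envelope has budget $(\kappa,\nu,\mu)$ at every time. Put $\alpha=\nu+\mu$. By Proposition 1 below, outputs are bounded by $e^{\alpha T}$.

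**Theorem 2.** *Fix $\kappa,\nu,\mu>0$. There are $c,C,T_0>0$, depending only on the budget, for which the following hold.*

*(i) Every such class, of any width, satisfies $Rad^{abs}\le\exp(C\sqrt n\,e^{2\alpha T})/\sqrt m$.*

*(ii) For $n\ge4$ and $T\ge T_0$, a class of width six shatters $\lfloor\exp(ce^{2\alpha T})\rfloor$ inputs with margin $ce^{\alpha T}$. Its envelope is continuous, and every weight used is $\max\{1,\nu,\mu\}$-Lipschitz in $t$.*

Thus the singly exponential Neural ODE bound of Anonymous (2027) has no analogue for attention, even under the time regularity assumed there.

### 5.1 THE SHARP COMPARISON SYSTEM

Softmax ignores a common shift of its scores, so its sensitivity depends on how far apart the tokens are. A ReLU unit is nonnegative, so it can separate tokens only half as fast as its magnitude suggests. We therefore track a half-spread $s$ together with the size $r$:
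$$\dot r=\alpha r,\qquad \dot s=\nu s+\tfrac\mu2r,\qquad \dot z=\big(\alpha+\kappa\nu s(s+r)\big)z,\qquad r(0)=s(0)=z(0)=1 .$$
The solution is $r=e^{\alpha t}$, $s=(e^{\alpha t}+e^{\nu t})/2$ and $z(T)=e^{\alpha T+\kappa\Lambda}$, where
$$\Lambda=\nu\int_0^Ts(s+r)\,dt=\frac\nu4\int_0^T(e^{\alpha t}+e^{\nu t})(3e^{\alpha t}+e^{\nu t})\,dt .$$
Let $\mathcal K_t$ be the convex set of matrices with entries in $[-r(t),r(t)]$ in which every column has oscillation (maximum minus minimum) at most $2s(t)$.

**Proposition 1.** *Every trajectory satisfies $X(t)\in\mathcal K_t$. On $\mathcal K_t$, every field $\mathrm{Att}+\mathrm{MLP}$ within the budget is $(\alpha+\kappa\nu s(t)(s(t)+r(t)))$-Lipschitz in the entrywise maximum norm.*

**Theorem 3.** *Fix $\nu,\mu,T>0$.*

*(i) There is $C=C(\nu,\mu,T)$ such that, for all $\kappa,d,n,m$, every class of width $d$ satisfies*
$$Rad^{abs}\le Cd\log^2(2mnd)\,\frac{e^{\kappa\Lambda}}{\sqrt m}.$$

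*(ii) For every $\eta\in(0,\Lambda)$ there are $d$, $n$ and $\gamma>0$, independent of $\kappa$, with the following property. For all sufficiently large $\kappa$, a class of width $d$ shatters at least $e^{2\kappa(\Lambda-\eta)}$ inputs of length $n$ with margin $\gamma$, using piecewise constant weights.*

By Lemma 1, part (i) becomes false if $\Lambda$ is replaced by any smaller number. The attention operator of Anonymous (2027) would put a coefficient of order $n^2\kappa\nu r^2$ in the comparison system. The sharp coefficient $\kappa\nu s(s+r)$ does not involve $n$, and is asymptotic to $\frac34\kappa\nu r^2$ for large $t$.

The difficulty in (ii) is that growth and amplification compete. A coordinate grows fastest when its token attends to equal values, and it amplifies fastest when attention is split between different ones. We let many registers grow in parallel and spend each one on a short period of amplification. During that period the query and key perturbations add with the same sign.

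## 6 CONCLUSION

For unnormalized Transformers, the $e^{\Theta(L^2)}$ growth of coordinatewise path-norm bounds is a property of the function class. In continuous depth it becomes doubly exponential, and its exact rate in the query–key norm is governed by the size and spread of the tokens. A bound that grows more slowly must use further information, such as normalization, the realized activations or the data distribution.

The results are worst-case. We have not optimized the dependence on $n$ in the width-free upper bounds. Theorem 3 does not determine the exponent for fixed $\kappa$, for widths exponential in $\kappa$, or under a fixed Lipschitz constant in time.

## REFERENCES

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

Anonymous. A structural approach to path-norm-based generalization bounds for neural networks. Submission to ICLR, 2027.

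A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

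M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Li, T. Hu, Z. Lian, W. Tian, Y. Peng, H. Zhang, and Z. Li. Sharper generalization bounds for Transformer. arXiv:2603.21541, 2026.

P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Sakai and M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297, 2026.

M. E. Sander, P. Ablin, M. Blondel, and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*, 2024.

C. Yang, N. Srebro, and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

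## A PROOFS

In the constructions, weights that are not mentioned are zero. Unless stated otherwise, a weight that does not depend on the labels has its absolute value as its envelope.

### Proof of Lemma 1

For the first claim, choose the function that matches $\varepsilon$. For the second, draw the target's signs uniformly. A test point is unseen with probability at least $1/2$. Its label is then a uniform element of $\{\pm\gamma'\}$, independent of the prediction, so the conditional expected error is at least $\gamma'$. □

### Proof of Lemma 2

There is a list of $N=O(m^2)$ vectors $\sigma\in\{\pm1\}^m$ whose coordinates are unbiased and four-wise independent under the uniform distribution on the list (Alon et al., 1986). Let $\xi_i$ list their $i$th coordinates.

For $y\in\mathbb R^m$ we have $\mathbb E\langle y,\sigma\rangle^2=\|y\|_2^2$ and $\mathbb E\langle y,\sigma\rangle^4\le3\|y\|_2^4$. Hölder's inequality gives
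$$\mathbb E|\langle y,\sigma\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3m}.$$
The left side is the support function of the compact convex set $\{(\langle w,\xi_i\rangle)_i:\|w\|_\infty\le1/N\}$. That set therefore contains the cube of radius $1/\sqrt{3m}$. □

### Proof of Lemma 3

The discrete Fourier expansion is
$$\varepsilon(\xi)=\sum_{k\in\{0,\dots,N-1\}^D}a_k\cos(2\pi\langle k,\xi\rangle+\phi_k),$$
with $\sum a_k^2=1$, and hence $\sum|a_k|\le\sqrt m$.

Fix $k$. The number $y=\langle k,\xi\rangle/(ND)$ lies in $[0,1]$ and is a multiple of $1/(N^2D)$. Interpolate $g(y)=\cos(2\pi NDy+\phi_k)$ linearly at these multiples $y_j$. The interpolant is $g(0)\,\mathrm{relu}(1)+\sum_jb_j\,\mathrm{relu}(y-y_j)$, where
$$|g(0)|+\sum_j|b_j|\le1+\|g'\|_\infty+\|g''\|_\infty\le50N^2D^2 .$$
Sum over $k$ and use $N^2=m^{2/D}$. □

### Proof of Lemma 4

The symmetries are immediate, and $\psi'$ is a variance. Put $p=\lfloor n/2\rfloor-1$, so that $p\ge n/5$.

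The numerator of $\psi(q)$ is at least $2pA\sinh(qA)$, and its denominator is at most $n\cosh(qA)$. The first bound follows from $\tanh x\ge\frac12\min\{1,x\}$. For the second,
$$A-\psi(q)\le\frac1p\sum_k(A-y_k)e^{-q(A-y_k)}\le\frac n{peq}\le\frac2q .\qquad\square$$

### Proof of Lemma 5

The Sudakov–Fernique inequality (see Ledoux & Talagrand, 1991) concerns bounded families $(u_f)$ and $(v_f)$ in Euclidean spaces. It states that $\mathbb E\sup_f\langle g,u_f\rangle\le\mathbb E\sup_f\langle g,v_f\rangle$ whenever $\|u_f-u_{f'}\|_2\le\|v_f-v_{f'}\|_2$ for all $f,f'$. If also $\|u_f\|_2\le\|v_f\|_2$, we can adjoin $0$ to both families and obtain
$$\mathbb E\sup_f|\langle g,u_f\rangle|\le2\,\mathbb E\sup_f|\langle g,v_f\rangle|.\tag{1}$$

We also use three elementary facts.

- A single function bounded by $1$ has $G\le1$.
- Sums $\sum_aw_af_a$ with $|w_a|\le\bar w_a$ and $f_a\in\mathcal F_a$ have $G\le\sum_a\bar w_aG(\mathcal F_a)$.
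- Adding a dummy argument does not change $G$, since independent Gaussians can be merged.

Together with (1) applied to ReLU, these give the MLP bound.

For attention, regard the scores as functions of a triple $(i,j,k)$ of sample, query and key indices. On $[-r,r]^2$ we have $|ab-a'b'|^2\le2r^2(|a-a'|^2+|b-b'|^2)$. By (1), a product of two coordinates has $G\le4\sqrt2\,rz$. The scores therefore have $G\le4\sqrt2\,\kappa rz$. A value coordinate is bounded by $\nu r$ and has $G\le\nu z$.

Let $F(\sigma,v)=\langle p,v\rangle$, where $p=\mathrm{softmax}(\sigma)$ and $\|v\|_\infty\le\nu r$. Its gradients in $\sigma$ and $v$ are $(p_k(v_k-F))_k$ and $p$, whose $\ell_1$ norms are at most $\nu r$ and $1$. Hence
$$|F(\sigma,v)-F(\sigma',v')|^2\le2\nu^2r^2\|\sigma-\sigma'\|_2^2+2\|v-v'\|_2^2,\qquad F(0,0)=0 .$$
If $\pi(i,j)$ is a probability vector on pairs, then $\pi(i,j)/n$ is one on triples. So (1) bounds $G$ for an attention coordinate by
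$$2\sqrt{2n}\,\big(\nu r\cdot4\sqrt2\,\kappa rz+\nu z\big)\le16\sqrt n\,\nu(1+\kappa r^2)z.\qquad\square$$

### Proof of Theorem 1

*Upper bound.* Outputs are bounded by $\rho^L$, and input coordinates have $G\le1$. By Lemma 5, block $l$ multiplies the bound on $G$ by at most
$$\big(1+16\sqrt n\,\nu(1+\kappa\rho^{2l-2})\big)(1+2\mu)\le C\sqrt n\,\rho^{2l-1}.$$
Multiply over $l\le L$ and use $Rad^{abs}\le2G/\sqrt m$.

*Construction.* Each token has two nonnegative working coordinates, whose difference we call $y$. Initialize them to $(1,0)$, $(0,1)$ or $(0,0)$, so that the values of $y$ form the balanced configuration $(0,1)$.

There are $N$ further coordinates. In the $i$th input they hold the vector $\xi_i$ of Lemma 2 on token 1, $-\xi_i$ on token 2, and zero elsewhere. They are never updated.

Every MLP equals $\mu\,\mathrm{relu}$ on the working coordinates. Every $V$ is a nonnegative multiple of the identity on them. These coordinates thus stay nonnegative, and each MLP step multiplies $y$ by $1+\mu$. The output is $y_1/2$.

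*Storing the labels.* Given $\varepsilon$, take $w$ from Lemma 2. In block 1, a query token holding data $\xi$ gives the score $\frac\kappa2\langle w,\xi\rangle y_k$ to token $k$. This uses $2N$ entries of $M$, each with envelope $\kappa/(2N)$. Let the multiple in $V$ be $\nu_1=\min\{\nu,1\}$.

Tokens without data attend uniformly, and $\psi(0)=0$. On input $i$, block 1 therefore produces the balanced configuration $(\varepsilon_iu_1,A_1)$, where
$$A_1=1+\mu,\qquad u_1=(1+\mu)\,\nu_1\,\psi\Big(\frac{\kappa}{2\sqrt{3m}}\Big)\ge\frac{c_1}{\sqrt m}.$$
Here and below, $c_1,c_2,\dots$ are positive and depend only on the budget.

*Amplifying them.* In all later blocks use the multiple $\nu$ and the scores $ay_jy_k$, where $a=\kappa/4$. This takes four entries of $M$, each of size $\kappa/4$. A block acts by
$$y\mapsto(1+\mu)\big(y+\nu\psi(ay)\big).$$
This map is odd and increasing. After block $l$ the configuration is thus $(\varepsilon_iu_l,A_l)$, where $u_l$ and $A_l$ are nondecreasing in $l$ and independent of $i$ and $\varepsilon$.

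Since $A_l\ge1$, Lemma 4 gives $A_{l+1}\ge(1+\frac\nu5\min\{1,a\})A_l$. Put $\vartheta_l=1-\psi(aA_l)/A_l\in[0,1]$. Lemma 4 also gives $\vartheta_l\le2/(aA_l^2)$, so $\sum_l\vartheta_l$ is bounded in terms of the budget. By convexity of $\vartheta\mapsto(1+\nu)^{-\vartheta}$,
$$A_{l+1}=\rho A_l\Big(1-\frac{\nu\vartheta_l}{1+\nu}\Big)\ge\rho A_l(1+\nu)^{-\vartheta_l}.$$
Hence $A_l\ge c_2\rho^l$.

Finally, Lemma 4 gives
$$u_{l+1}\ge\tfrac\nu5A_l\min\{1,aA_lu_l\}.$$
If $aA_lu_l\ge1$ for some $l<L$, then the same holds for $l=L-1$, and $u_L\ge c_3\rho^L$. Otherwise
$$u_L\ge u_1\prod_{l=1}^{L-1}\frac{\nu a}5A_l^2\ge\frac{c_4^L\rho^{L^2}}{\sqrt m}.$$
The output on input $i$ is $\varepsilon_iu_L/2$, and Lemma 1 completes the proof. □

### Proof of Theorem 2

*(i)* The values of the class on a sample form a bounded subset of $\mathbb R^m$, so it suffices to treat finite subclasses. Let $Z(t)$ be the maximum of $1$ and the values of $G$ for the coordinates at time $t$. It is continuous in $t$. The integral form of the ODE, Lemma 5 and Proposition 1 give
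$$Z(t)\le1+\int_0^t\big(16\sqrt n\,\nu(1+\kappa e^{2\alpha t'})+2\mu\big)Z(t')\,dt'.$$
Grönwall's inequality proves the claim.

*(ii)* Use the working coordinates, scores $ay_jy_k$ and readout of the previous proof. This time initialize tokens 1 and 2 to $(\frac12,\frac12)$. Put $\xi_i=(i-\frac12)/m$. In input $i$, token 1 holds $(\xi_i,1)$ in coordinates 3 and 4, and token 2 holds $(\xi_i,1)$ in coordinates 5 and 6. All other entries of these four coordinates are zero.

*Storing the labels.* Fix a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)>0$ and $\mu|\phi|,|\phi''|,|\phi'''|\le1$. Put
$$h(t)=m^{-3}\sum_i\varepsilon_i\,\phi(mt-i+\tfrac12),$$
so that $|h''|,|h'''|\le1$. For $t\in[0,1]$, let $V=0$ and give the first working coordinate the velocity
$$\tfrac\mu4h''(t)\big[\mathrm{relu}(x^{(3)}-tx^{(4)})-\mathrm{relu}(x^{(5)}-tx^{(6)})\big].$$
With envelope $1$ on the inner weights and $\mu/4$ on the outer ones, the path norm is $\mu$. We have $\int_0^1h''(t)\,\mathrm{relu}(\xi-t)\,dt=h(\xi)$. At time 1 the configuration is therefore $(\varepsilon_iu_0,1)$, where $u_0=\mu\phi(0)/(4m^3)\le\frac14$. The working coordinates are still nonnegative.

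*Amplifying them.* After time 1, freeze these inner weights. The outer weights are now zero, and we lower their envelope linearly to zero on $[1,2]$.

Let $\chi(t)=\min\{1,(t-2)_+\}$. On the working coordinates use $V=\nu\chi I$ and, with two further hidden units, the MLP $\mu\chi\,\mathrm{relu}$. All weights have the stated Lipschitz constant, and the working coordinates remain nonnegative. In the clock $\int\chi\,dt$, which runs until $T'=T-\frac52$, the dynamics are
$$\dot y=\mu y+\nu\psi(ay).$$
Uniqueness of solutions preserves the symmetry and order of the tokens. The configuration is thus $(\varepsilon_iu(t),A(t))$, with $u$ and $A$ nondecreasing and $A\ge e^{\mu t}$. By Lemma 4,
$$\dot A/A\ge\alpha-\frac{2\nu}ae^{-2\mu t},\qquad \dot u\ge\tfrac\nu5A\min\{1,aAu\}.$$
The first inequality gives $A\ge c_1e^{\alpha t}$.

Suppose that $aAu<1$ at time $T'-1$. Then this holds at all earlier times, and for large $T$,
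$$\frac1a>u(T'-1)\ge u_0\exp\Big(\frac{\nu a}5\int_0^{T'-1}A^2\,dt\Big)\ge u_0\exp(c_2e^{2\alpha T}).$$
This is impossible when $m\le\exp(c_2e^{2\alpha T}/4)$ and $T\ge T_0$. So $aAu\ge1$ throughout the last unit of time, and $u(T')\ge\frac\nu5A(T'-1)\ge c_3e^{\alpha T}$. □

### Proof of Proposition 1

Every entry of the field is at most $\alpha\max\{1,\|X\|_{\max}\}$ in absolute value. Grönwall's inequality gives $\|X(t)\|_{\max}\le r(t)$.

Let $O(t)$ be the largest oscillation of a column. An attention coordinate is an average of values with oscillation at most $\nu O$, so its own oscillation is at most $\nu O$. Hidden unit $h$ takes values in $[0,(\bar W_1\mathbf 1+\bar b_1)_h\,r]$, so an MLP coordinate has oscillation at most $\mu r$. Thus $O(t)\le2+\int_0^t(\nu O+\mu r)$, which gives $O\le2s$.

Now perturb $X\in\mathcal K_t$ in a direction $\Delta$ with $\|\Delta\|_{\max}\le1$. The MLP is $\mu$-Lipschitz, and the change of the values contributes at most $\nu$. For token $j$ and coordinate $b$, the change of the attention weights contributes
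$$\mathrm{Cov}_k\big(\Delta_j^TMx_k+x_j^TM\Delta_k,\ (Vx_k)_b\big),$$
where $k$ follows the attention distribution of token $j$. As functions of $k$, the two arguments have oscillations at most $2\kappa(s+r)$ and $2\nu s$. A standard deviation is at most half the oscillation, so the covariance is at most $\kappa\nu s(s+r)$ in absolute value. Integrate along segments of $\mathcal K_t$. □

### Proof of Theorem 3(i)

We apply Maurey's sampling argument (Pisier, 1981) to the time variable. Constants depend only on $\nu,\mu,T$. Put $\Gamma=e^{\alpha T+\kappa\Lambda}$ and $\ell=\log(2mnd)$. If $\Gamma>\sqrt m$, the claim follows from $Rad^{abs}\le r(T)$. We may thus assume $\Gamma\le\sqrt m$, which implies $1+\kappa\le C\ell$.

*A net of fields.* Let $\Theta$ be the set of weights for which $\sum_{a,b}|M_{ab}|\le\kappa$ and the rows of $V$, $(W_1,b_1)$ and $(W_2,b_2)$ have $\ell_1$ norms at most $\nu$, $1$ and $\mu$, respectively. By homogeneity of ReLU, the fields within the budget are exactly those given by $\Theta$.

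On $\mathcal K_T$ these fields are bounded by $C$ and are $C\ell$-Lipschitz in $X$. They are also $C\ell$-Lipschitz in the weights, for the norm whose unit ball is $\Theta$. Since $\dim\Theta\le6d^2$, for each $\beta\in[1/m,1]$ some set of at most $e^{Cd^2\ell}$ of these fields approximates all of them within $\beta/(2T)$ on $\mathcal K_T$.

*Sampling times.* Fix a network with field $F_t$. Divide $[0,T]$ into $N$ equal intervals and draw a uniform time from each, independently. Let $\hat F_t$ be the field at the time drawn from the interval containing $t$. Along the true trajectory of a sample input, put
$$E(t)=\int_0^t(F_{t'}-\hat F_{t'})(X(t'))\,dt'.$$
Freezing $X$ at the left endpoint of each interval, and dropping the last incomplete interval, changes $E(t)$ by at most $C\ell/N$. Each entry is then a sum of at most $N$ independent centered terms bounded by $C/N$.

Apply Hoeffding's inequality and a union bound over the $mndN$ partial sums. For some choice of times, all sample inputs satisfy
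$$\sup_t\|E(t)\|_{\max}\le C\sqrt{\log(2mndN)/N}+C\ell/N .$$
This is at most $\beta/2$ for $N=\lceil C'\ell/\beta^2\rceil$ with $C'$ large. After rounding each sampled field to the net, it is at most $\beta$.

*Counting.* The rounded fields are within the budget, so their trajectory $\hat X(t)$ also lies in $\mathcal K_t$. Proposition 1 and Grönwall's inequality give $\|X(T)-\hat X(T)\|_{\max}\le\Gamma\beta$.

Let $\mathcal N(x)$ be the covering number of $\mathcal F\cup-\mathcal F$ at radius $x$, in the maximum norm on the sample. Taking $\beta=x/\Gamma$ gives
$$\log\mathcal N(x)\le Cd^2\ell^2\Gamma^2/x^2\qquad\text{for } m^{-1/2}\le x\le r(T).$$
Dudley's entropy bound (see Bartlett et al., 2017) now yields
$$Rad^{abs}\le\frac4{\sqrt m}+\frac{12}{\sqrt m}\int_{m^{-1/2}}^{r(T)}\sqrt{\log\mathcal N(x)}\,dx\le\frac{Cd\ell^2\Gamma}{\sqrt m}.\qquad\square$$

### Proof of Theorem 3(ii)

*Step 1: parameters.* For an integer $K$ and $\zeta\in(0,1)$, put
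$$h=\frac T{K+1},\qquad \tau=\frac T{(K+1)^2},\qquad t_k=(k-1)h,$$
$$\lambda_k=(1-\zeta)^3\,\nu\, s(t_k)\big(s(t_k)+r(t_k)\big).$$
By convergence of Riemann sums, we can fix $K$ and $\zeta$ with $h\sum_{k=1}^K\lambda_k\ge\Lambda-\eta/4$. Fix an integer $D\ge8\Lambda/\eta$, and put
$$\theta=\zeta\kappa/K,\qquad \kappa'=(1-\zeta)\kappa,\qquad N=\lceil e^{2\kappa(\Lambda-\eta)/D}\rceil,\qquad m=N^D .$$
Time is divided into pause 1, stage 1, …, pause $K$, stage $K$. Pauses last $\tau$ and stages last $h$, except that stage $K$ is extended by $\tau$. The total is $T$.

*Step 2: inputs.* The tokens are indexed by $\omega=(\omega_0,\dots,\omega_K)\in\{\pm1\}^{K+1}$, and the first token has $\omega_0=1$. There is one input for each grid point $\xi$ of Lemma 3. The following coordinates are never updated:

- the signs $\omega_k$ and the products $\omega_0\omega_k$;
- the two data vectors $(\xi,1)\mathbf 1\{\omega_0=1\}$ and $(\xi,1)\mathbf 1\{\omega_0=-1\}$.

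For each $k=1,\dots,K$ there is also a *register* of six coordinates. We will show that it always has the form
$$q^\pm=Q\pm\omega_0\delta,\qquad y^\pm=P+S\omega_k\pm\omega_0\delta,\qquad v^\pm=U\pm S\omega_k,\tag{2}$$
with scalars $Q,P,S,U,\delta$ that do not depend on the token. Initially $Q=S=1$ and $P=U=\delta=0$. We call $\delta$ the signal of the register. The output is $(q^+-q^-)/2$ in register $K$, which equals its signal on the first token. Neither $d$ nor $n$ depends on $\kappa$.

*Step 3: pauses.* During pauses $V=0$.

In pause 1, write the labels as in Lemma 3 and put $B=50D^2m^{1/2+2/D}$. For each $j$, use two hidden units that apply $w_j$ to the two data vectors. Their difference is $\omega_0\,\mathrm{relu}\langle w_j,(\xi,1)\rangle$. For a time $\tau|c_j|/B$, feed this difference into $q^\pm$ and $y^\pm$ of register 1 with coefficient $\pm\frac\mu4\mathrm{sign}(c_j)$. Use zero weights for the rest of the pause.

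A single envelope of path norm $\mu$ admits these weights for all labelings. Register 1 receives the signal $\varepsilon(\xi)\delta_0$, where
$$\delta_0=\frac{\mu\tau}{4B}\ge c\,e^{-\kappa(\Lambda-\eta)(1+4/D)}\ge c\,e^{-\kappa(\Lambda-\eta/2)},\tag{3}$$
and $c>0$ does not depend on $\kappa$.

In pause $k\ge2$, compute $\frac\mu4(q^+-q^-)=\frac\mu2\omega_0\delta$ from register $k-1$. Writing $x=\mathrm{relu}(x)-\mathrm{relu}(-x)$, this takes four units and path norm $\mu$. Feed it with sign $\pm$ into $q^\pm$ and $y^\pm$ of register $k$. This copies the signal with the factor $\mu\tau/2$ and changes nothing else.

*Step 4: weights in stage $k$.* A query token $\omega$ gives a key token $\omega'$ the score
$$\theta\sum_{l>k}\omega_l\omega_l'+\theta\,\omega_0\cdot(\omega_0'\omega_k')+\frac{\kappa'}2\big(q^+(\omega)y^+(\omega')-q^-(\omega)y^-(\omega')\big),\tag{4}$$
where $q^\pm,y^\pm$ belong to register $k$. Its path norm is at most $K\theta+\kappa'=\kappa$.

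On the waiting registers $l>k$, use $V=\nu I$ and the MLP $\mu\,\mathrm{relu}$. In register $k$, let $V$ feed $\nu v^+$ into $q^+$ and $y^+$, and $\nu v^-$ into $q^-$ and $y^-$. All other coordinates are frozen. Each row of $V$ has at most one nonzero entry, so the budget holds.

*Step 5: waiting registers.* By (2) and (4), a bit $\omega_l'$ with $l>k$ is independent of the other bits under the attention distribution. Its mean is $\omega_l\tanh\theta$. A waiting register thus keeps the form (2), with $\delta=0$ and $P=U$. Writing $Y_\pm=U\pm S$, we have
$$\dot Q=\alpha Q,\qquad \dot Y_\pm=\nu(U\pm S\tanh\theta)+\mu\,\mathrm{relu}(Y_\pm),\qquad Y_\pm(0)=\pm1 .$$
These equations do not involve the signal, and they run only during stages. Since $\dot U\ge\nu U$, we have $U\ge0$.

As $\kappa\to\infty$ we have $\tanh\theta\to1$. Continuous dependence on parameters gives $Y_+\to e^{\alpha t}$ and $Y_-\to-e^{\nu t}$, where $t$ is the time spent in stages. Register $k$ therefore begins stage $k$ with
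$$Q=r(t_k),\qquad U\ge0,\qquad S=s(t_k)+o(1).$$

*Step 6: the active register.* Put $a=\omega_0\omega_k'$ and $b=\omega_0'$. Substitute (2) into (4) and drop the terms that do not involve $\omega_0'$ or $\omega_k'$. What remains is
$$\theta ab+\kappa'\delta(Sa+Qb).$$
The law of $(a,b)$ is thus the same for every query token. With $x=\kappa'\delta(S+Q)$ and $x'=\kappa'\delta(S-Q)$,
$$\mathbb Ea=\frac{e^\theta\sinh x+e^{-\theta}\sinh x'}{e^\theta\cosh x+e^{-\theta}\cosh x'}.$$
The attention average of $v^\pm$ is $U\pm S\omega_0\,\mathbb Ea$. So the form (2) is preserved, with $S$ and $U$ constant and
$$\dot Q=\dot P=\nu U\ge0,\qquad \dot\delta=\nu S\,\mathbb Ea .$$
The last equation is odd in $\delta$. The sign of the signal is therefore preserved, and its magnitude is the same for all inputs and labelings. We may assume $\delta>0$. Then $|x'|\le x$, and
$$\dot\delta\ge\nu S\tanh\theta\,\tanh\big(\kappa'(S+r(t_k))\delta\big).$$
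Put $c_0=\zeta/(3r(T))$, and recall that $\tanh x\ge(1-\zeta)x$ on $[0,\zeta]$. For all large $\kappa$, Step 5 gives
$$\dot\delta\ge\kappa\lambda_k\min\{\delta,\ c_0/\kappa\}.\tag{5}$$

*Step 7: the margin.* By (5), a time $h$ in stage $k$ takes a signal $\delta$ to at least $\min\{e^{\kappa\lambda_kh}\delta,\ c_0/\kappa\}$. Put $c_1=\min\{1,\mu\tau/2\}$. Just before the extension of stage $K$, induction over the stages and pauses gives
$$\delta\ge c_1^K\min\{e^{\kappa(\Lambda-\eta/4)}\delta_0,\ c_0/\kappa\}.$$
By (3), the right side equals $c_1^Kc_0/\kappa$ for large $\kappa$. During the extension, (5) then gives $\dot\delta\ge\lambda_Kc_1^Kc_0$.

The final signal has the sign $\varepsilon(\xi)$ and magnitude at least $\gamma=\tau\lambda_Kc_1^Kc_0$, which does not depend on $\kappa$. The class therefore shatters $m\ge e^{2\kappa(\Lambda-\eta)}$ inputs with margin $\gamma$. □
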